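# THE EXACT CONSTANT IN THE OPTIMAL CONVERGENCE RATE OF SIMULATED ANNEALING: APPLICATION TO EXPONENTIAL SCHEDULES

Claude

*Autonomous unpublished manuscript*

On a fixed finite energy landscape of difficulty $D>0$, consider the least probability of missing the ground states after $N$ steps of simulated annealing, over all monotone cooling schedules. Catoni proved that it lies between two multiples of $N^{-1/D}$. We prove that it is *equivalent* to $\kappa N^{-1/D}$, and we identify $\kappa$.

With one ground state, $\kappa$ is the zero temperature limit of the $\ell^\theta$ quasi-norm, $\theta=D/(1+D)$, of the tail of the return time to that state. All asymptotically optimal schedules then share one limiting profile at the critical temperatures. With several ground states, a further minimization may be needed, over the laws that cooling can produce on them.

No nondegeneracy is assumed. The theorem extends to higher energy levels under a regularity condition. It also extends to nonreversible chains whose transitions are quotients of exponential sums, under irreducibility and aperiodicity conditions. Finally, we give an exact equivalent for the probability of missing the ground states under slow exponential schedules that end at a low enough temperature.

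**Contents**

Introduction
1. The state of the art
2. An excursion point of view on simulated annealing
3. Description of the model
4. Sharp estimates for excursions
5. An upper bound for the convergence rate
6. A lower bound for the convergence rate
7. The optimal constant and the optimal schedules
8. Exponential cooling schedules

Conclusion

## Introduction

Simulated annealing looks for the minima of a function $U$ on a finite set by running a Markov chain whose inverse temperature $\beta_n$ increases with time. Given a budget of $N$ steps, one chooses $\beta_1\le\dots\le\beta_N$ to make failure as unlikely as possible. Let $M^*(N)$ be the least probability, from the worst starting point, that the final state is not a global minimum. Theorems 5.2 and 7.1 of Catoni [5] show that

$$cN^{-1/D}\le M^*(N)\le CN^{-1/D},\tag{1}$$

where $D>0$ is the difficulty of the landscape and $c,C$ are unspecified.

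We show that $N^{1/D}M^*(N)$ converges. Suppose for instance that there is a single ground state $f$. Let $\tau$ be the return time to $f$ and $\mathbf P^\beta_f$ the law of the chain at *constant* inverse temperature $\beta$. Then

$$\lim_{N\to\infty}N^{1/D}M^*(N)=\lim_{\beta\to\infty}\Big(\sum_{n\ge1}\mathbf P_f^\beta(\tau>n)^{\theta}\Big)^{1/\theta},\qquad \theta=\frac D{1+D}.\tag{2}$$

For the Metropolis dynamics the right side can be computed from finitely many electrical networks. The general statement is Theorem 7.1.

## 1. The state of the art

Hájek [11] characterized the schedules for which annealing converges. Catoni [5] adapted the cycle method of Freidlin and Wentzell [9] to varying temperatures and proved (1). He also showed that suitable exponential schedules reach the exponent $1/D$.

Trouvé [16] obtained the optimal exponent for generalized, nonreversible annealing. Cot and Catoni [8] reached it with piecewise constant schedules that do not depend on the landscape. The notes [6] give an account of this theory. These results concern exponents, or bounds up to multiplicative factors.

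Two lines of work come closer to our question.

1. In [3, 4], Catoni proved estimates with sharp multiplicative constants for a fixed energy and applied them to the choice of the schedule. As explained in [5], they clarify in particular the role of the additive constant in a logarithmic schedule. They are the closest precedent for Section 4.

2. In physics, Hoffmann and Salamon [12] and Christoph and Hoffmann [7] studied optimal schedules for small model landscapes. Huse and Fisher [13] and Brey and Prados [2] computed residual quantities for slowly cooled two-level systems. Section 8 is a counterpart of those computations for general landscapes.

We know of no earlier determination of the limit in (2) for a general landscape.

Several of our tools are borrowed. The decomposition at the last visit to the ground states comes from [5], as do the Metropolis versions of the bounds (12) and (14) and of Lemma 5.1. Lemma 4.1 is a standard capacity estimate; see [1, 10]. Metastable limits are derived from resolvent equations in [14]. The use of bounded variation to pass from a fixed parameter to a moving one appears in Mertens and Neyman [15]. The proofs below use only textbook facts.

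## 2. An excursion point of view on simulated annealing

This section is an informal guide to the proof.

A run fails because its last excursion away from the ground states is still going on at time $N$. Suppose that this excursion climbs to altitude $\lambda$ and is caught by wells of depth $H$. These wells feel the passage of time through the clock

$$s_n(H)=\sum_{l=n}^Ne^{-\beta_lH},\qquad s_{N+1}(H)=0.\tag{3}$$

The probability that such an excursion starts at step $n$ and survives is about $e^{-\beta_n\lambda}g(s_n(H))$. Here $g$ is a nonincreasing function that does not depend on the schedule.

Only the altitudes with $\lambda-H=H/D$ matter. Regard $y=e^{\beta_nH}/N$ as a function of $s=s_n(H)$. The failure probability is then about $N^{-1/D}\int gy^{-1/D}$, and the fraction of the budget used is $\int y$. By Hölder's inequality the best $y$ is proportional to $g^\theta$. Since $g$ is nonincreasing, this choice is a monotone schedule.

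Two points need care. The lower bound on the failure probability must cover every monotone schedule, however irregular. Also, when there are several ground states, the schedule influences which of them the last excursion starts from.

## 3. Description of the model

Call a function of $\beta\in[0,\infty)$ *rational* if it is a quotient of two finite sums $\sum_kc_ke^{-v_k\beta}$, with real $c_k,v_k$, whose denominator never vanishes. A nonzero rational function is equivalent at infinity to some $ce^{-v\beta}$. By Cramer's rule, a linear system with rational coefficients that is nonsingular for all $\beta$ has a rational solution.

Let $E$ be a finite set and $(p_\beta)_{\beta\ge0}$ a family of Markov kernels on $E$ with rational entries. We assume:

**(A1)** Each off-diagonal entry is identically zero or everywhere positive, and $p_\beta$ is irreducible.

**(A2)** The recurrent classes of $p_\infty=\lim_{\beta\to\infty}p_\beta$ are aperiodic.

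The entries are analytic, so $p_\beta$ is aperiodic except possibly at isolated values of $\beta$.

The model of [5] is the *Metropolis case*: $p_\beta(x,y)=q(x,y)e^{-\beta(U_y-U_x)^+}$ for $x\ne y$, where $q$ is a symmetric irreducible Markov kernel and $\min U=0$. If $U$ is not constant, (A2) holds, because each recurrent class of $p_\infty$ contains a state at which an uphill proposal can be rejected.

In general the invariant law $\pi_\beta$ is rational, and the energy $U$ is defined by $\pi_\beta(x)\asymp e^{-\beta U_x}$ as $\beta\to\infty$. Put

$$F=\{U=0\},\qquad G=E\setminus F,\qquad U_*=\min_GU,\qquad \pi_\infty=\lim_{\beta\to\infty}\pi_\beta.$$

We assume $G\neq\emptyset$. The support of $\pi_\infty$ is $F$.

An *edge* is a pair $(x,y)$, possibly a loop, for which $p_\beta(x,y)$ is not identically zero. Its *altitude* $a$ is defined by $\pi_\beta(x)p_\beta(x,y)\asymp e^{-\beta a}$. In the Metropolis case $a=U_x\vee U_y$ for $x\neq y$. The altitude of a path is the largest altitude of its edges.

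For $x\in G$, let $\lambda_x$ be the least altitude of a path from $x$ to $F$, and let $h_x=\lambda_x-U_x\ge0$. Put $\lambda_x=0$ on $F$. For a level $\alpha>0$ define

$$d=\max_{x\in G}h_x,\qquad D=\max_{x\in G}\frac{h_x}{U_x\vee\alpha},\qquad\theta=\frac D{1+D}.\tag{4}$$

We call $\alpha$ *regular* if $d>0$ and $h_x<\alpha D$ for every $x\in G$ with $U_x<\alpha$. **From now on $\alpha$ is regular.**

REMARK. If $d>0$, every $\alpha\le U_*$ is regular, and the event $U(X_N)\ge\alpha$ is then $X_N\notin F$. In the Metropolis case, $D$ is the constant $\tilde D_\alpha$ of [5], and the two bounds of [5] match when $\tilde D_\alpha=D_\alpha$. If $\tilde D_\alpha=D_\alpha>0$ and $\alpha$ is not a value of $U$, then the next value of $U$ above $\alpha$ is regular and defines the same event. So we cover all the levels at which those bounds match, with at most finitely many exceptions.

Call $x\in G$ *critical* if it attains the maximum defining $D$. Let $\Lambda=\{\lambda_x:x\in G\}$, and let $\Lambda_c$ be the set of the $\lambda_x$ with $x$ critical. For $\lambda\in\Lambda$ put

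$$W_\lambda=\{x:\lambda_x\ge\lambda\},\qquad Z_\lambda=\{x:\lambda_x=\lambda\},\qquad H_\lambda=\max\{h_x:x\in G,\ \lambda_x\le\lambda\}.$$

Note that $\lambda-H_\lambda\ge U_*$.

**LEMMA 3.1.** (a) *If $\lambda\in\Lambda_c$, then $H_\lambda=\theta\lambda\ge\alpha D$, and $h_x<H_\lambda$ on $G\setminus W_\lambda$.*

(b) *If $\lambda\in\Lambda\setminus\Lambda_c$, then $H_\lambda<\theta\lambda$ or $H_\lambda<\alpha D$.*

(c) *If $h_x\ge\alpha D$, then $U\ge\alpha$ on $W_{\lambda_x}$.*

PROOF. A state of $G$ with $U_x<\alpha$ has $h_x<\alpha D$ and $\lambda_x<\alpha(1+D)$. A state with $U_x\ge\alpha$ has $h_x\le DU_x$, that is, $h_x\le\theta\lambda_x$. Equality holds exactly when $x$ is critical, and then $h_x\geq\alpha D$. This gives (a) and (b). In (c) we must have $U_x\ge\alpha$, so $\lambda_x\ge\alpha(1+D)$, and $W_{\lambda_x}$ contains no state of energy below $\alpha$. □

A *schedule* is a deterministic sequence $0\le\beta_1\le\dots\le\beta_N<\infty$. The chain goes from $X_{n-1}$ to $X_n$ according to $p_{\beta_n}$, and $\nu_n$ is the law of $X_n$. We put

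$$M(N)=\max_{i\in E}\mathbf P_i(U(X_N)\ge\alpha),\qquad M^*(N)=\inf_{\beta_1\le\dots\le\beta_N}M(N).\tag{5}$$

By continuity, excluding $\beta=0$ or allowing $\beta=\infty$ does not change $M^*(N)$.

We write $\mathbf P^\beta$ for the chain at constant $\beta$, and

$$\tau=\inf\{n\ge1:X_n\in F\},\qquad T_B=\inf\{n\ge0:X_n\notin B\}.$$

The norm on measures is the $\ell^1$ norm. Positive constants $c,C$ may change from line to line and do not depend on the schedule.

## 4. Sharp estimates for excursions

### Constant temperature

For $B\subset G$, let $\mathcal G^B_\beta(x,y)$ be the mean number of visits to $y$ before $T_B$ under $\mathbf P^\beta_x$. Write $\mathcal G_\beta=\mathcal G^G_\beta$. We shall often use the cycle formula

$$\sum_{f\in F}\pi_\beta(f)\sum_{n\ge1}\mathbf P_f^\beta(\tau>n,\ X_n=y)=\pi_\beta(y),\qquad y\in G.\tag{6}$$

**LEMMA 4.1.** *For $y\in G$ and $x\in E$,*

$$ce^{\beta h_y}\le\mathcal G_\beta^{W_{\lambda_y}}(y,y)\le\mathcal G_\beta(y,y)\le Ce^{\beta h_y},\tag{7}$$

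$$\mathbf P_x^\beta(y\text{ is visited before }\tau)\le Ce^{-\beta(\lambda_y-\lambda_x)}.\tag{8}$$

PROOF. We omit the index $\beta$. Let $u=\mathcal G(\cdot,y)$, which vanishes on $F$. By invariance of $\pi$,

$$\tfrac12\sum_{i,j}\pi(i)p(i,j)(u_i-u_j)^2=\sum_i\pi(i)u_i(u-pu)_i=\pi(y)u_y.$$

Apply the Cauchy–Schwarz inequality along a self-avoiding path of altitude $\lambda_y$ from $y$ to $F$. This gives $u_y^2\le Ce^{\beta\lambda_y}\pi(y)u_y$, which is the upper bound in (7).

Let $B$ be the set of states reachable from $y$ by edges of altitude less than $\lambda_y$. Then $y\in B\subset W_{\lambda_y}$. The probability of leaving $B$ before returning to $y$ is $1/\mathcal G^B(y,y)$. It is at most the mean number of exits from $B$ before that return, which is

$$\pi(y)^{-1}\sum_{i\in B,\,j\notin B}\pi(i)p(i,j)\le Ce^{-\beta h_y}.$$

This proves the lower bound.

For $x\in F$, (8) follows from (6) and (7). For $x\in G$, the probability in (8) is $\mathcal G(x,y)/\mathcal G(y,y)$. If $\mathcal G^*$ is the Green function of the time reversed chain, then

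$$\pi(x)\mathcal G(x,y)=\pi(y)\mathcal G^*(y,x)\le\pi(y)\mathcal G^*(x,x)=\pi(y)\mathcal G(x,x).$$

Now use (7). □

### Passage to arbitrary schedules

A rational function $\phi\sim ce^{-v\beta}$ satisfies $\phi'/\phi=-v+O(e^{-\eta\beta})$ at infinity, for some $\eta>0$. In particular, a bounded rational function has finite total variation on $[0,\infty)$.

Call a family $\psi_\beta:E\to[0,\infty)$ *admissible* if each coordinate is bounded, rational, and either identically zero or everywhere positive. Its nonzero coordinates satisfy

$$-C\le\partial_\beta\ln\psi_\beta(x)\le Ce^{-\eta\beta},\qquad\beta\ge0.\tag{9}$$

Hence, for the bounded function $\omega(\beta)=\exp(Ce^{-\eta\beta}/\eta)\ge1$,

$$\beta\mapsto\omega(\beta)\psi_\beta(x)\quad\text{is nonincreasing for every }x.\tag{10}$$

By (A1), $\pi_\beta$ and all hitting probabilities are admissible.

**LEMMA 4.2.** *Let $B\subset G$, and let $H\ge0$ satisfy $H\ge h_y$ on $B$. Let $\psi$ be admissible, with $p_\beta\psi_\beta\le\psi_\beta$ on $B$. For every schedule, every $x\in E$ and every $\beta_0\in[0,\beta_1]$, the time $S=T_B\wedge N$ satisfies*

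$$\mathbf E_x\Big[\psi_{\beta_S}(X_S)\exp\Big(c\sum_{l=1}^Se^{-\beta_lH}\Big)\Big]\le C\psi_{\beta_0}(x).\tag{11}$$

*In particular, with $\psi=1$,*

$$\mathbf P_x(T_B>N)\le Ce^{-cs_1(H)}.\tag{12}$$

PROOF. Put $\chi_\beta=\psi_\beta+e^{-\beta H}\mathcal G_\beta^B\psi_\beta$. Optional stopping gives $\mathcal G^B_\beta(x,y)\psi_\beta(y)\le\psi_\beta(x)\mathcal G_\beta^B(y,y)$. By (7), $\psi\le\chi\le C\psi$, so $\chi$ is admissible. On $B$,

$$p_\beta\chi_\beta\le\chi_\beta-e^{-\beta H}\psi_\beta\le\exp(-ce^{-\beta H})\chi_\beta.$$

Take $\omega$ as in (10) for $\chi$. Since the schedule is monotone,

$$\omega(\beta_n)\chi_{\beta_n}(X_n)\exp\Big(c\sum_{l=1}^ne^{-\beta_lH}\Big),$$

stopped at $T_B$, is a supermartingale. □

The next lemma says that, on the clock (3), exit times have a limit law that does not depend on the schedule. To define them we prolong each schedule by its last value.

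**LEMMA 4.3.** *Let $x\in B\subset G$ and $H>0$. There is a variable $\zeta\in[0,\infty]$, without atoms in $(0,\infty)$, such that along every sequence of schedules with $\beta_1\to\infty$,*

$$\sigma=\sum_{l=1}^{T_B}e^{-\beta_lH}$$

*converges in law to $\zeta$ under $\mathbf P_x$.*

PROOF. Fix $z>0$ and put $\ell_\beta(y)=\mathbf E_y^\beta(1+ze^{-\beta H})^{-T_B}$. This function equals 1 off $B$ and solves

$$p_\beta\ell_\beta=(1+ze^{-\beta H})\ell_\beta\quad\text{on }B.\tag{13}$$

It is therefore rational and bounded, and has a limit $\ell_\infty$.

Let $Q_n=\prod_{l=1}^n(1+ze^{-\beta_lH})^{-1}$. On $\{T_B>n\}$, the conditional mean of $Q_{n+1}\ell_{\beta_{n+1}}(X_{n+1})$ is $Q_n\ell_{\beta_{n+1}}(X_n)$. Summing over $n$ and using finite total variation,

$$|\mathbf E_xQ_{T_B}-\ell_{\beta_1}(x)|\le\sum_{n\ge1}\max_y|\ell_{\beta_{n+1}}(y)-\ell_{\beta_n}(y)|\to0.$$

Moreover $e^{-z\sigma}\le Q_{T_B}\le\exp(-z\sigma(1-ze^{-\beta_1H}))$. Thus $\mathbf E_xe^{-z\sigma}\to\ell_\infty(x)$ for each $z>0$, which gives convergence in law on $[0,\infty]$.

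As a function of $z$, $\ell_\beta(x)$ is a quotient of polynomials of degree at most $|B|$. Normalizing their coefficients and extracting a subsequence shows that the same holds for $\ell_\infty(x)$. By partial fractions and uniqueness of Laplace transforms, $\zeta$ has a density on $(0,\infty)$. □

**COROLLARY 4.4.** *Let $h_x>0$ and $L>0$. There are $b_L,c_L>0$ such that, whenever $\beta_1\ge b_L$ and $s_1(h_x)\le L$, the chain started at $x$ stays in $W_{\lambda_x}$ up to time $N$ with probability at least $c_L$.*

PROOF. Apply Lemma 4.3 with $B=W_{\lambda_x}$ and $H=h_x$. At constant temperature, $T_B$ is at least the number of visits to $x$ before $T_B$. By (7) this number is geometric with mean at least $ce^{\beta H}$. Hence $\mathbf P(\zeta>L)>0$. Finally, $\sigma>L$ implies $T_B>N$. □

### The last excursion

For $f\in F$ and $\lambda\in\Lambda$ define

$$e_n(f,\lambda)=\mathbf P\Big(X_n,\dots,X_N\in G,\ \max_{n\le l\le N}\lambda_{X_l}=\lambda,\ U(X_N)\ge\alpha\ \Big|\ X_{n-1}=f\Big).$$

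For a measure $\nu$ put $e_n(\nu,\lambda)=\sum_{f\in F}\nu(f)e_n(f,\lambda)$. Other functions of $f$ are extended to measures in the same way.

**PROPOSITION 4.5.** *For every schedule,*

$$e_n(f,\lambda)\le Ce^{-\beta_n\lambda}e^{-cs_n(H_\lambda)}.\tag{14}$$

*Consequently, for $1\le k\le N$,*

$$\sum_{n<k}e_n(f,\lambda)\le Ce^{-cs_k(H_\lambda)},\qquad\sum_{n\ge k}e_n(f,\lambda)\le Ce^{-\beta_k(\lambda-H_\lambda)}.\tag{15}$$

*Moreover, for every initial law,*

$$0\le\mathbf P(U(X_N)\ge\alpha)-\sum_{\lambda\in\Lambda}\sum_{n=1}^Ne_n(\nu_{n-1},\lambda)\le Ce^{-cs_1(d)}.\tag{16}$$

PROOF. Let $B=G\setminus W_\lambda$ and $\psi_\beta(x)=\mathbf P^\beta_x(X_{T_B}\in W_\lambda)$. Let $T$ be the first time $l\ge n$ with $X_l\notin B$. Given $X_{n-1}=f$, (11) and (8) yield

$$\mathbf E\Big[\exp\Big(c\sum_{n<l\le T}e^{-\beta_lH_\lambda}\Big);\ T\le N,\ X_T\in W_\lambda\Big]\le C\,(p_{\beta_n}\psi_{\beta_n})(f)\le Ce^{-\beta_n\lambda}.$$

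From time $T$ on, apply (12) to $\{x\in G:\lambda_x\le\lambda\}$. This gives (14).

For (15), use $e^{-\beta_nH}e^{-cs_n(H)}\le\int_{s_{n+1}(H)}^{s_n(H)}e^{-cs}ds$ with $H=H_\lambda$. For (16), decompose at the last visit to $F$, and bound the probability of no visit by (12). □

Now let $\lambda\in\Lambda_c$. For $x\in Z_\lambda$, let $\zeta_x$ be the variable of Lemma 4.3 for $B=Z_\lambda$ and $H=H_\lambda$. For $x\in W_\lambda$ put

$$\gamma(f,x)=\lim_{\beta\to\infty}e^{\beta\lambda}\,\mathbf P_f^\beta(W_\lambda\text{ is visited before }\tau,\text{ first at }x).$$

By (8) this is the limit of a bounded rational function, and it vanishes off $Z_\lambda$. Define

$$g_{\lambda,f}(s)=\sum_{x\in Z_\lambda}\gamma(f,x)\,\mathbf P(\zeta_x>s),\qquad s\ge0.\tag{17}$$

This function is continuous and nonincreasing. By (12) it is at most $Ce^{-cs}$.

**THEOREM 4.6.** *Let $\lambda\in\Lambda_c$ and $H=H_\lambda$. Consider a sequence of schedules and of times $n$ with $\beta_n\to\infty$ and $s_n(H)\to s\in(0,\infty)$. Assume that*

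$$\beta_k-\beta_n\to0\quad\text{for every sequence }k\in[n,N]\text{ with }s_k(H)\to s.\tag{18}$$

*Then $e^{\beta_n\lambda}e_n(f,\lambda)\to g_{\lambda,f}(s)$.*

PROOF. *The climb.* Let $B$ and $T$ be as in the last proof. By Lemma 3.1(a), we can choose $0<H'<H''<H$ with $h\le H'$ on $B$. Put $k=n+\lceil e^{\beta_nH''}\rceil$. Since $N-n+1\ge s_n(H)e^{\beta_nH}$, eventually $k<N$. Also $s_k(H)\to s$, so $\beta_k-\beta_n\to0$. By (12),

$$\mathbf P(T>k\mid X_{n-1}=f)\le C\exp(-c(k-n)e^{-\beta_kH'})=o(e^{-\beta_n\lambda}).$$

For $x\in Z_\lambda$, the family $\psi_\beta(y)=\mathbf P_y^\beta(X_{T_B}=x)$ is admissible and harmonic on $B$. By (9), the processes $e^{\pm C\beta_l}\psi_{\beta_l}(X_l)$, $l\ge n$, stopped at $T$, are a submartingale and a supermartingale. Hence

$$\mathbf E\big[\psi_{\beta_{T\wedge k}}(X_{T\wedge k})\mid X_{n-1}=f\big]=(1+o(1))\,(p_{\beta_n}\psi_{\beta_n})(f).$$

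It follows that $e^{\beta_n\lambda}\mathbf P(T\le k,\ X_T=x\mid X_{n-1}=f)\to\gamma(f,x)$.

*The stay.* Condition on $T=t\le k$ and $X_t=x$. The following limits are uniform in $t$, because Lemma 4.3 holds along every sequence. We have $s_{t+1}(H)\to s$, so the chain stays in $Z_\lambda$ up to time $N$ with probability tending to $\mathbf P(\zeta_x>s)$. In that case $U(X_N)\ge\alpha$, by Lemma 3.1(c).

Any other path counted in $e_n(f,\lambda)$ first leaves $Z_\lambda$ at a time $T'\le N$, for a state of $B$, and then avoids $F$. Fix $\varepsilon\in(0,s)$. The probability that $T'\le N$ and $s_{T'+1}(H)\le\varepsilon$ is at most $\mathbf P(s-\varepsilon\le\zeta_x\le s)+o(1)$.

If instead $s_{T'+1}(H)>\varepsilon$, there are two possibilities. The chain may stay in $B$ up to time $N$; by (12) this has probability at most $C\exp(-c\varepsilon e^{\beta_n(H-H')})\to0$. Or it may reach $W_\lambda$ before $F$; by (11) and (8) this has probability $o(1)$. Let $\varepsilon\to0$. □

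We record a consequence of (8). A path that leaves $Z_\lambda$ and comes back must pass from some state to another with a larger value of $\lambda_x$. Therefore

$$\mathbf P_x^\beta(\text{the chain leaves }Z_\lambda\text{ and returns to it before }\tau)\to0,\qquad x\in Z_\lambda.\tag{19}$$

**THEOREM 4.7.** *For every law $m$ on $F$, the limit*

$$\Phi(m)=\lim_{\beta\to\infty}\Big(\sum_{k\ge1}\mathbf P_m^\beta(\tau>k,\ U(X_k)\ge\alpha)^\theta\Big)^{1/\theta}\tag{20}$$

*exists, and*

$$\Phi(m)^\theta=\sum_{\lambda\in\Lambda_c}\int_0^\infty g_{\lambda,m}(s)^\theta\,ds.\tag{21}$$

*The function $\Phi$ is finite and continuous. If $m$ charges every point of $F$, each $g_{\lambda,m}$ is everywhere positive.*

PROOF. The probability in (20) is $\sum_\lambda r_{k,\lambda}$, where $r_{k,\lambda}$ is $e_1(m,\lambda)$ for the constant schedule of length $k$.

By (14), $\sum_kr_{k,\lambda}^\theta\le Ce^{\beta(H_\lambda-\theta\lambda)}$, which tends to 0 if $H_\lambda<\theta\lambda$.

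If $H_\lambda<\alpha D$, choose $H'\in(H_\lambda,\alpha D)$. By (14), the terms with $k>e^{\beta H'}$ contribute $o(1)$. By (6), $\sum_kr_{k,\lambda}\le Ce^{-\beta\alpha}$. Hölder's inequality then bounds the contribution of the other terms by $Ce^{\beta((1-\theta)H'-\theta\alpha)}$, which tends to 0.

By Lemma 3.1(b), only the $\lambda\in\Lambda_c$ remain. For these, $H_\lambda=\theta\lambda$. Theorem 4.6 and dominated convergence give

$$\sum_kr_{k,\lambda}^\theta=\int_0^\infty\big(e^{\beta\lambda}r_{\lceil se^{\beta H_\lambda}\rceil,\lambda}\big)^\theta ds\to\int_0^\infty g_{\lambda,m}^\theta.$$

Subadditivity of $t\mapsto t^\theta$ gives the upper bound in (21). For the lower bound, keep only the ranges $L^{-1}\le ke^{-\beta H_\lambda}\le L$, which are disjoint for large $\beta$, and let $L\to\infty$. Finiteness and continuity follow from $g_{\lambda,m}\le Ce^{-cs}$.

Let $m$ charge every point of $F$, and let $y\in Z_\lambda$ be critical. By (6) and (7), $y$ is visited before $\tau$ with $\mathbf P_m^\beta$-probability at least $ce^{-\beta\lambda}$. So there is $x$ with $\gamma(m,x)>0$ from which $y$ is visited before $\tau$ with probability bounded below. The number of such visits is then geometric with mean at least $ce^{\beta H_\lambda}$. By (19) they all precede $T_{Z_\lambda}$, outside an event of probability $o(1)$. Hence $\mathbf P(\zeta_x>s)>0$ for all $s$. □

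### The law on the ground states

Call an edge *low* if its altitude is at most $d$. If $(x,y)$ is low, there is a low path from $y$ to $x$. Indeed, the stationary flow out of the set reachable from $y$ by low paths is $o(e^{-\beta d})$, and it equals the flow into that set.

So low paths divide $E$ into communicating classes. There is $d'>d$ such that all edges between different classes have altitude at least $d'$. Let $\mathcal S$ be the set of laws $m$ on $F$ such that $m/\pi_\infty$ is constant on $K\cap F$ for each class $K$.

**LEMMA 4.8.** *There is a function $\varepsilon(b)$, tending to 0 as $b\to\infty$, such that the following holds for every initial law and every schedule with $\beta_1$ large enough:*

$$\|\nu_n-m\|\le\|\nu_0-m\|+\varepsilon(\beta_1)+Cs_1(d'),\qquad m\in\mathcal S,\ n\le N,\tag{22}$$

$$\sum_{n=1}^Ne^{-\beta_nd}\,\mathrm{dist}(\nu_{n-1},\mathcal S)^2\le C+\varepsilon(\beta_1)s_1(d).\tag{23}$$

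PROOF. Put $m_\beta=\sum_Km(K)\pi_\beta(\cdot\mid K)$, the sum running over the classes that meet $F$. This law is rational in $\beta$ and tends to $m$. It satisfies $\|m_\beta p_\beta-m_\beta\|\le Ce^{-\beta d'}$. Markov kernels are contractions and $m_\beta$ has finite total variation, so (22) follows by telescoping.

For (23), write $u_n=e^{-\beta_nd}$. The function $\chi_\beta(x)=e^{-\beta d}\mathbf E_x^\beta T_G$ is rational, and bounded by (7). On $G$ we have $\chi_\beta-p_\beta\chi_\beta=e^{-\beta d}$. On $F$, (6) gives $\chi_\beta-p_\beta\chi_\beta\ge-Ce^{-\beta d}\pi_\beta(G)$. Hence

$$u_n\nu_{n-1}(G)\le(\nu_{n-1}-\nu_n)\chi_{\beta_n}+Cu_n\pi_{\beta_n}(G).$$

Summation by parts gives

$$\sum_nu_n\nu_{n-1}(G)\le C+\varepsilon(\beta_1)s_1(d).\tag{24}$$

It remains to compare the ground states of one class. Consider the plane vectors

$$v_n(x)=(\pi_{\beta_n}(x),\nu_{n-1}(x)),\qquad v_n'(x)=(\pi_{\beta_n}(x),\nu_n(x)),$$

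with polar angles $\varphi_n(x),\varphi'_n(x)$ in the first quadrant. We have $v_n'(y)=\sum_xv_n(x)p_{\beta_n}(x,y)$. Project this identity on the direction of $v'_n(y)$ and sum over $y$:

$$\sum_x|v_n(x)|-\sum_y|v'_n(y)|=\sum_{x,y}|v_n(x)|\,p_{\beta_n}(x,y)\big(1-\cos(\varphi_n(x)-\varphi_n'(y))\big).$$

The sum of the left side over $n$ is bounded, since $\pi_\beta$ has finite total variation. On a low edge, $|v_n(x)|p_{\beta_n}(x,y)\ge cu_n$. By (9), $(\varphi'_n(y)-\varphi_{n+1}(y))^2\le C(\beta_{n+1}-\beta_n)$, and we have $\sum_nu_{n+1}(\beta_{n+1}-\beta_n)\le1/d$. Therefore, for each low edge $(x,y)$,

$$\sum_{n<N}u_{n+1}(\varphi_n(x)-\varphi_{n+1}(y))^2\le C.\tag{25}$$

Since $\pi_\infty$ is invariant for $p_\infty$, the set $F$ is a union of recurrent classes of $p_\infty$. Their transitions are edges of altitude 0. Let $f,f'\in F$ be joined by a low path. By (A2), there are low paths of a common length $j$ from $f$ to $f$ and from $f'$ to $f$. Using (25) along both paths,

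$$\sum_{n\le N-j}u_{n+j}(\varphi_n(f)-\varphi_n(f'))^2\le C.$$

The sequence $u_n$ is monotone and at most 1. So replacing $u_{n+j}$ by $u_n$ and adding the last $j$ terms costs $O(j)$.

On $F$, $\pi_\beta$ is bounded below, so $\nu_{n-1}/\pi_{\beta_n}=\tan\varphi_n$ is a Lipschitz function of $\varphi_n$. Thus

$$\mathrm{dist}(\nu_{n-1},\mathcal S)\le C\Big(\nu_{n-1}(G)+\|\pi_{\beta_n}-\pi_\infty\|+\max|\varphi_n(f)-\varphi_n(f')|\Big),$$

the maximum being over such pairs $f,f'$. Together with (24), this proves (23). □

## 5. An upper bound for the convergence rate

In this section the initial law is $\pi_0$. This can only lower the failure probability: $\nu_N(U\ge\alpha)\le M(N)$.

**LEMMA 5.1.** *We have $\nu_n\ge c\,\pi_b$ for every $b\ge\beta_n$, where $\beta_0=0$.*

PROOF. Take $\omega$ as in (10) for $\pi_\beta$. The measure $\mu_\beta=\omega(\beta)\pi_\beta/\omega(0)$ is invariant for $p_\beta$ and nonincreasing in $\beta$. By induction, $\nu_n\ge\mu_{\beta_n}\ge\mu_b$. □

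**LEMMA 5.2.** *Consider a sequence of schedules with $\nu_N(U\ge\alpha)\to0$. Then $s_1(d)\to\infty$ and $\mathrm{dist}(\nu_N,\mathcal S)\to0$. Moreover, for each $L$, uniformly over the $n\le N$ with $s_n(d)\le L$,*

$$\beta_n\to\infty,\qquad\|\nu_{n-1}-\nu_N\|\to0.$$

PROOF. Take $x$ with $h_x=d$. Since $d\ge\alpha D$, we have $U\ge\alpha$ on $W_{\lambda_x}$. Fix $L$ and $b\ge b_L$, and let $t$ be the number of steps with $\beta_n\le b$. If $s_{t+1}(d)\le L$, then Lemma 5.1 and Corollary 4.4 give $\nu_N(U\ge\alpha)\ge c\,c_L\pi_b(x)$. So eventually $s_{t+1}(d)>L$. This proves the claims on $s_1(d)$ and on $\beta_n$.

The interval $I=\{n:L<s_n(d)\le2L+2\}$ eventually satisfies $\sum_{n\in I}e^{-\beta_nd}\ge L$. By (23) applied on $I$, some $k\in I$ has $\mathrm{dist}(\nu_{k-1},\mathcal S)^2\le C/L+o(1)$. Also $s_k(d')\le(2L+2)e^{-\beta_k(d'-d)}\to0$. By (22), all the $\nu_n$ with $n\ge k-1$ lie within $CL^{-1/2}+o(1)$ of one point of $\mathcal S$. Since $L$ may be increased at will, the other claims follow. □

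Let $\mathcal A$ be the set of *attainable* laws: the laws carried by $F$ that belong to the closure of

$$\{\pi_0p_{\beta_1}\cdots p_{\beta_k}:\ k\ge1,\ 0\le\beta_1\le\dots\le\beta_k<\infty\}.$$

This set is compact. Long constant schedules show that $\pi_\infty\in\mathcal A$. By the two lemmas,

$$\mathcal A\subset\mathcal S,\qquad m\ge c\,\pi_\infty\quad\text{for all }m\in\mathcal A.\tag{26}$$

For $\lambda\in\Lambda_c$ and $0<s\le s_1(H_\lambda)$, let $n_\lambda(s)$ be the index $n$ with $s_{n+1}(H_\lambda)<s\le s_n(H_\lambda)$. The *profile* of the schedule at $\lambda$ is

$$y_\lambda^N(s)=N^{-1}\exp\big(H_\lambda\beta_{n_\lambda(s)}\big).$$

It is nonincreasing, and each step contributes $1/N$ to its integral. Since $\lambda-H_\lambda=H_\lambda/D$, we have the identity

$$N^{1/D}\sum_ne_n(\nu_{n-1},\lambda)=\int_0^{s_1(H_\lambda)}y_\lambda^N(s)^{-1/D}\,\Big[e^{\beta_n\lambda}e_n(\nu_{n-1},\lambda)\Big]_{n=n_\lambda(s)}\,ds.\tag{27}$$

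**THEOREM 5.3.** *Consider a sequence of schedules, of lengths $N\to\infty$, such that $N^{1/D}M(N)\to K<\infty$ and $\nu_N\to m$. Then $m\in\mathcal A$ and $K\ge\Phi(m)$. If $K=\Phi(m)$, then*

$$y_\lambda^N(s)\to\big(g_{\lambda,m}(s)/\Phi(m)\big)^\theta,\qquad\lambda\in\Lambda_c,\ s>0.\tag{28}$$

PROOF. By Lemma 5.2, $m\in\mathcal A$. Fix $\lambda\in\Lambda_c$ and $s>0$, and write $H=H_\lambda$. Since $s_n(d)\le s_n(H)$, the same lemma shows that $n=n_\lambda(s)$ is eventually defined, and that

$$\beta_n\to\infty,\qquad s_n(H)\to s,\qquad\nu_{n-1}\to m.$$

The profile has integral 1, so $y_\lambda^N(s)\le1/s$. For a bound from below, take a critical $x\in Z_\lambda$, so that $h_x=H$ and $U_x=H/D$. Lemma 5.1, Corollary 4.4 and Lemma 3.1(c) give $M(N)\ge c\,c_s\,e^{-\beta_nH/D}$. Hence $y^N_\lambda(s)$ stays bounded away from 0.

By Helly's theorem we may pass to a subsequence along which each $y^N_\lambda$ converges pointwise to a nonincreasing function $y_\lambda:(0,\infty)\to(0,\infty)$.

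For $L^{-1}\le s\le L$ we have $\beta_{n_\lambda(s)}=H_\lambda^{-1}\ln N+O(1)$. The numbers $H_\lambda=\theta\lambda$ are distinct, so these sets of steps are eventually disjoint for different $\lambda$. By Fatou's lemma,

$$\sum_{\lambda\in\Lambda_c}\int_0^\infty y_\lambda\le1.\tag{29}$$

Let $s$ be a continuity point of $y_\lambda$ and $n=n_\lambda(s)$. If $k\ge n$ and $s_k(H)\to s$, then for each small $\varepsilon>0$, eventually $e^{H(\beta_k-\beta_n)}\le y_\lambda^N(s-\varepsilon)/y_\lambda^N(s)$. So (18) holds. By (16), (27), Theorem 4.6 and Fatou's lemma,

$$K\ge\sum_{\lambda\in\Lambda_c}\int_0^\infty g_{\lambda,m}\,y_\lambda^{-1/D}.$$

Since $\theta/D=1-\theta$, Hölder's inequality and (29) give

$$\Phi(m)^\theta=\sum_\lambda\int\big(g_{\lambda,m}y_\lambda^{-1/D}\big)^\theta y_\lambda^{1-\theta}\le K^\theta\Big(\sum_\lambda\int y_\lambda\Big)^{1-\theta}\le K^\theta.$$

Suppose that $K=\Phi(m)$. Then (29) is an equality, and $y_\lambda=a\,g_{\lambda,m}^\theta$ almost everywhere, with one constant $a$. By (21), $a=\Phi(m)^{-\theta}$. Since $y_\lambda$ is monotone and $g_{\lambda,m}$ is continuous, the equality holds everywhere. The limit does not depend on the subsequence, which proves (28). □

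## 6. A lower bound for the convergence rate

We now build schedules whose profiles are close to (28). A small polynomial tail is added to each profile. It costs little time, and it lets (14) control the old excursions.

Fix $m\in\mathcal A$ and $\varepsilon\in(0,\frac12)$. Let $\mathcal H$ be the set of the values $H_\lambda$ that are at least $\alpha D$. Its largest element is $d$. For $H\in\mathcal H$, put $g_H=g_{\lambda,m}$ if $H=\theta\lambda$ with $\lambda\in\Lambda_c$, and $g_H=0$ otherwise. Define

$$y_H(s)=(1-2\varepsilon)\Big(\frac{g_H(s)}{\Phi(m)}\Big)^\theta+\frac{\varepsilon}{|\mathcal H|(1+s)^2}.\tag{30}$$

These functions are continuous and decreasing, and $\sum_H\int_0^\infty y_H=1-\varepsilon$. The schedule has three parts.

*The preparation* is a fixed finite schedule after which the law is within $\varepsilon$ of $m$, from every starting point. To obtain it, take a schedule that brings $\pi_0$ within $\varepsilon/2$ of $m$. By continuity we may assume $\beta_1>0$. Precede it by many steps at a very small $\beta$ for which $p_\beta$ is aperiodic.

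*The stages* are indexed by $H\in\mathcal H$, in decreasing order. For stage $H$ put

$$t_0=0,\qquad t_{j+1}=t_j+\frac1{Ny_H(t_j)}.$$

The stage has one step for each $j$ with $t_j<\ln^2N$. These steps are taken in decreasing order of $j$, at inverse temperature

$$H^{-1}\ln\big(Ny_H(t_j)\big)=H^{-1}\ln N+O(\ln\ln N).\tag{31}$$

Their number is $N\sum_jy_H(t_j)(t_{j+1}-t_j)$. The sum is a Riemann sum of a monotone function, with mesh $O(N^{-1}\ln^4N)$. So the stages take $(1-\varepsilon+o(1))N$ steps in all.

*The final plateau* fills the remaining steps at $\beta=b\ln N$. We choose $b>1/(\alpha D)$ so that $bH_\lambda<1$ whenever $H_\lambda<\alpha D$.

For large $N$ the whole sequence is nondecreasing.

**THEOREM 6.1.** *For these schedules, with $C$ independent of $\varepsilon$,*

$$\limsup_{N\to\infty}N^{1/D}M(N)\le(1+C\varepsilon)(1-2\varepsilon)^{-1/D}\,\Phi(m).$$

PROOF. Fix a starting point and use (16). Call a term negligible if it is $o(N^{-1/D})$. At the first step $k$ of stage $H$ we have $s_k(H)\ge\ln^2N$. In particular the right side of (16) is negligible. There are three kinds of altitudes.

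*Case $H_\lambda<\alpha D$.* By (15), the times before the plateau contribute at most $C\exp(-c\varepsilon N^{1-bH_\lambda})$. By (6), the times in the plateau contribute at most $CN^{-b\alpha}$. Both terms are negligible.

*Case $H=H_\lambda\in\mathcal H$ and $\lambda\notin\Lambda_c$.* Apply (15) at the first step of stage $H$. The total contribution is at most

$$Ce^{-c\ln^2N}+N^{-(\lambda-H)/H+o(1)}.$$

By Lemma 3.1(b), $(\lambda-H)/H>1/D$, so this is negligible.

*Case $\lambda\in\Lambda_c$, with $H=H_\lambda$.* The times before stage $H$ are negligible as before. After stage $H$ we have $\beta_n\ge(1+\eta)H^{-1}\ln N$ for some fixed $\eta>0$. So these times are negligible by (15), and together they add only $o(1)$ to $s_n(H)$.

After the preparation, all the $\beta_n$ are at least $(1-o(1))d^{-1}\ln N$, so the sum of the $e^{-\beta_nd'}$ over these steps tends to 0. By (22) and (26), for large $N$ we have $\nu_{n-1}\le(1+C\varepsilon)m$ on $F$ throughout the stages.

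The step $n$ of stage $H$ with index $j$ has

$$e^{-\beta_nH}=t_{j+1}-t_j,\qquad t_{j+1}\le s_n(H)\le t_{j+1}+o(1).$$

Thus $N^{1/D}\sum_ne_n(m,\lambda)$, summed over the stage, is the integral of the function equal on $(t_j,t_{j+1}]$ to

$$y_H(t_j)^{-1/D}\,e^{\beta_n\lambda}e_n(m,\lambda).$$

By (14) and (30), this function is at most a constant, depending on $\varepsilon$, times $(1+s)^{2/D}e^{-cs}$. Condition (18) holds because $y_H$ is continuous and positive. By Theorem 4.6 and dominated convergence, the integral tends to

$$\int_0^\infty g_{\lambda,m}\,y_H^{-1/D}\le(1-2\varepsilon)^{-1/D}\,\Phi(m)^{1-\theta}\int_0^\infty g_{\lambda,m}^\theta.$$

Sum over $\lambda\in\Lambda_c$ and use (21). □

## 7. The optimal constant and the optimal schedules

We can now state the main result. Recall that $\Phi$ is given by (20).

**THEOREM 7.1.** *Let $(p_\beta)$ have rational entries and satisfy* (A1) *and* (A2), *and let $\alpha$ be regular. Then*

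$$\lim_{N\to\infty}N^{1/D}M^*(N)=\kappa,\qquad\text{where}\quad\kappa=\min_{m\in\mathcal A}\Phi(m)\in(0,\infty).\tag{32}$$

*Suppose further that any two ground states are joined by a path of altitude at most $d$, as is the case when there is only one. Then $\kappa=\Phi(\pi_\infty)$, and every sequence of schedules with $M(N)\sim M^*(N)$ satisfies*

$$\beta_{n_\lambda(s)}=\frac{\ln N}{H_\lambda}+\frac1\lambda\ln\frac{g_{\lambda,\pi_\infty}(s)}{\kappa}+o(1),\qquad\lambda\in\Lambda_c,\ s>0.\tag{33}$$

PROOF. The minimum exists and is positive, by Theorem 4.7 and (26). Theorem 6.1 with $\varepsilon\to0$ gives $\limsup N^{1/D}M^*(N)\le\kappa$. For the reverse inequality, take schedules along which $N^{1/D}M(N)$ tends to $\liminf N^{1/D}M^*(N)$. Extract a subsequence along which $\pi_0p_{\beta_1}\cdots p_{\beta_N}$ converges, and apply Theorem 5.3.

Under the further hypothesis, $\mathcal S=\{\pi_\infty\}$, so $\mathcal A=\{\pi_\infty\}$. Then (33) is the logarithm of (28). □

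The constant $\kappa$ is reached by the schedules of Section 6, with a minimizing $m$ and with $\varepsilon$ tending to 0 slowly enough. Formula (2) is the case $F=\{f\}$, $\alpha\le U_*$.

We next compute $\Phi(\pi_\infty)$ in the Metropolis case. For $\lambda\in\Lambda_c$, form an electrical network on $E$ as follows:

- the set $F$ is merged into one grounded vertex;
- edges of altitude less than $\lambda$ are short-circuited;
- each edge $\{x,y\}$ of altitude $\lambda$ has conductance $q(x,y)$;
- higher edges are deleted.

Let $Y_\lambda$ be the set of critical states in $Z_\lambda$. For $x,y\in Y_\lambda$, let $R_\lambda(x,y)$ be the potential at $x$ when a unit current enters at $y$. The matrix $R_\lambda$ is symmetric and positive semidefinite.

**PROPOSITION 7.2.** *In the Metropolis case, let $(w_j)$ be an orthonormal eigenbasis of $R_\lambda$, with eigenvalues $\rho_j$. Then*

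$$g_{\lambda,\pi_\infty}(s)=\frac1{|F|}\sum_{j:\rho_j>0}\frac{\langle\mathbf 1,w_j\rangle^2}{\rho_j}\,e^{-s/\rho_j}.\tag{34}$$

*In particular, suppose that for each $\lambda\in\Lambda_c$ the states of $Y_\lambda$ communicate below altitude $\lambda$. Let $r_\lambda$ be the effective resistance between $Y_\lambda$ and the ground. Then*

$$\Phi(\pi_\infty)=\frac1{|F|}\Big[\Big(1+\frac1D\Big)\sum_{\lambda\in\Lambda_c}|Y_\lambda|\,r_\lambda^{1/(1+D)}\Big]^{1+1/D}.\tag{35}$$

PROOF. Write $H,Z,Y$ for $H_\lambda,Z_\lambda,Y_\lambda$. By (7) and (19), for $x,y\in Z$,

$$R(x,y):=\lim_{\beta\to\infty} e^{-\beta H}\mathcal G^Z_\beta(x,y)=\lim_{\beta\to\infty} e^{-\beta H}\mathcal G_\beta(x,y),$$

and $R(x,y)=0$ unless $y\in Y$.

For $x,y\in Y$, the number $e^{-\beta H}\mathcal G_\beta(x,y)$ is the potential at $x$ due to a unit current at $y$, for the conductances $q(i,j)e^{\beta(\lambda-U_i\vee U_j)}$ with $F$ grounded. In terms of effective resistances it equals $\frac12(r(x,F)+r(y,F)-r(x,y))$. By the Dirichlet and Thomson principles, these resistances converge to those of the network above. So $R=R_\lambda$ on $Y\times Y$.

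Let $\ell(x)=\mathbf Ee^{-z\zeta_x}$. Equation (13) reads $1-\ell_\beta=ze^{-\beta H}\mathcal G_\beta^Z\ell_\beta$, so $1-\ell=zR\ell$ on $Z$. Next, decompose (6) at the first visit to $W_\lambda$, multiply by $e^{\beta U_y}$ and let $\beta\to\infty$. This gives $\sum_{x\in Z}\gamma(\pi_\infty,x)R(x,y)=1/|F|$ for $y\in Y$. Therefore

$$\int_0^\infty e^{-zs}g_{\lambda,\pi_\infty}(s)\,ds=\sum_{x\in Z}\gamma(\pi_\infty,x)\frac{1-\ell(x)}z=\frac1{|F|}\sum_{y\in Y}\ell(y)=\frac{\langle\mathbf 1,(I+zR_\lambda)^{-1}\mathbf 1\rangle}{|F|}.$$

The left side tends to 0 as $z\to\infty$, so the zero eigenvalues carry no weight. Inverting the transform gives (34).

In the particular case, all the entries of $R_\lambda$ equal $r_\lambda$. Then $g_{\lambda,\pi_\infty}(s)=(|F|r_\lambda)^{-1}e^{-s/(|Y|r_\lambda)}$, and (21) gives (35). □

REMARK. For a logarithmic schedule, $e^{H\beta_n}$ is affine in $n$, which corresponds to an exponential profile. So the optimal profile (33) is that of a logarithmic schedule, like the pieces used in [5, Section 7], exactly when (34) reduces to a single exponential.

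The next example shows that the minimum in (32) cannot be omitted.

EXAMPLE. Let $q$ be the simple random walk on the path $1,\dots,8$, with holding probability $\frac12$ at both ends. Take

$$U=(1,2,0,3,0,1,2,3),\qquad\alpha=1.$$

Here $F=\{3,5\}$ and $d=D=1$. The only critical state is 1, with $\lambda=2$ and $r_\lambda=4$. By (35), $\Phi(\pi_\infty)=8$. From state 5 the set $Z_2$ can be entered first only at state 7, and $\zeta_7=0$. So $g_{2,5}=0$, and $\Phi(m)=16\,m(3)$.

Now start from the uniform law $\pi_0$ and run $\lceil e^{3\beta/2}\rceil$ steps at a large constant $\beta$. This time is long enough to empty state 1, and too short to climb to state 4. In the limit, state 3 collects the mass of states 1, 2, 3 and half the mass of state 4. So $m(3)=7/16$ is attainable, and $\kappa\le7<\Phi(\pi_\infty)$. An initial quench helps here, because it moves mass away from the ground state that feeds the trap.

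## 8. Exponential cooling schedules

The same estimates give an exact equivalent for the schedules of [5, Section 8]. In this section $d>0$ and $\alpha=U_*$.

**THEOREM 8.1.** *Fix $A>0$ and let $\beta_n=Ae^{n\xi}$, $1\le n\le N$. Suppose that $\xi=\xi_N>0$ tends to 0 and that*

$$\liminf_{N\to\infty}\frac{\beta_N}{\ln(1/\xi)}>\frac1{U_*D}.\tag{36}$$

*Then, for every starting point $i$,*

$$\mathbf P_i(X_N\notin F)\sim\kappa_{\exp}\Big(\xi\ln\frac1\xi\Big)^{1/D},\qquad\kappa_{\exp}=\sum_{\lambda\in\Lambda_c}\int_0^\infty s^{1/D}g_{\lambda,\pi_\infty}(s)\,ds.$$

*In the Metropolis case, $\kappa_{\exp}=|F|^{-1}\,\Gamma(1+1/D)\sum_{\lambda\in\Lambda_c}\langle\mathbf 1,R_\lambda^{1/D}\mathbf 1\rangle$.*

PROOF. Put $L=\ln(1/\xi)$, and choose $b$ strictly between the two sides of (36). Call a term negligible if it is $o((\xi L)^{1/D})$.

First, $\nu_{n-1}\to\pi_\infty$ whenever $\beta_n\to\infty$. To see this, fix a large $b_0>A$ with $p_{b_0}$ aperiodic, and an integer $j$ such that all rows of $p_{b_0}^j$ are close to $\pi_{b_0}$. The kernels of the $j$ steps that follow the passage through $b_0$ tend to $p_{b_0}$. Afterwards $\|\nu_n-\pi_{\beta_n}\|$ can grow by at most the variation of $\pi_\beta$ on $[b_0,\infty)$, which is small.

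For $0<a\le b$, let $k(a)$ be the first index with $\beta_k\ge aL$. At least $c/(\xi L)$ steps have $\beta_n\in[aL,aL+1]$. Hence $s_{k(a)}(H)\ge c\,\xi^{aH-1}/L$ for each fixed $H\ge0$. So the right side of (16) is negligible. By (15), in the contribution of an altitude $\lambda$:

- the times $n<k(a)$ are negligible if $aH_\lambda<1$;
- the times $n\ge k(a)$ are negligible if $a(\lambda-H_\lambda)>1/D$.

If $\lambda\notin\Lambda_c$, then $H_\lambda<D(\lambda-H_\lambda)$, by Lemma 3.1(b) and $\lambda-H_\lambda\ge U_*$. So some $a\le b$ meets both conditions, and $\lambda$ contributes a negligible amount.

Let $\lambda\in\Lambda_c$ and $H=H_\lambda$. Then $bH>1$, and only the times with $L/(2H)\le\beta_n<bL$ remain. Uniformly over them,

$$e^{\beta_nH}s_n(H)=\sum_{j=0}^{N-n}\exp\big(-H\beta_n(e^{j\xi}-1)\big)\sim\frac1{H\xi\beta_n}.\tag{37}$$

Indeed, put $t=jH\xi\beta_n$. The summand is at most $e^{-t}$, and is equivalent to $e^{-t}$ for bounded $t$. The mesh in $t$ tends to 0, and by (36) the range of $t$ tends to infinity.

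By (37), $e^{-\beta_nH}\le Cs_n(H)\,\xi L$ at these times. Also $s_n(H)$ tends to $\infty$ at the first of them and to 0 at the last. If $s_n(H)\to s\in(0,\infty)$, taking logarithms in (37) gives $H\beta_n\sim L$, and then $e^{-\beta_nH}\sim s\,\xi L$. In particular (18) holds.

As in (27), the contribution of these times is the integral in $s$ of

$$\big[e^{-\beta_nH/D}\,e^{\beta_n\lambda}e_n(\nu_{n-1},\lambda)\big]_{n=n_\lambda(s)}.$$

After division by $(\xi L)^{1/D}$, the integrand is at most $C(1+s)^{1/D}e^{-cs}$, by (14). By Theorem 4.6 it tends to $s^{1/D}g_{\lambda,\pi_\infty}(s)$. This proves the equivalent. The last formula follows from (34). □

**COROLLARY 8.2.** *Choose $\xi$ as in* [5, equation (205)], *that is, so that $\beta_N=\ln N/(\delta D)$, with $0<\delta<U_*$. Then*

$$\frac{M(N)}{M^*(N)}\sim\frac{\kappa_{\exp}}{\kappa}\,(\ln N\,\ln\ln N)^{1/D}.$$

PROOF. Here $\xi\sim N^{-1}\ln\ln N$, so (36) holds. Combine Theorems 7.1 and 8.1. □

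## Conclusion

At a regular level, the optimal failure probability has an exact equivalent. Its constant is read from the excursions of the chain at constant temperature, once the law on the ground states is known. The same excursions fix the optimal profiles. For the event of missing the ground states, they also give the exact cost of exponential cooling.

Three questions are left open. We have not treated the levels that are not regular. When ground states are separated by barriers higher than $d$, the set $\mathcal A$ depends on the dynamics at all temperatures, and we have no closed form for the minimum in (32). Finally, our limits are taken for a fixed landscape, and we give no bound on the speed at which they are reached.
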